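\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Iinf}{\underline{I}(\bm{X};\bm{Y})}
\newcommand{\Hsup}{\overline{H}(\bm{X}|\bm{Y})}

\begin{document}

\title{A Short Proof of the Yang--Qiu Estimates for Gallager's Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Qiu estimated Gallager's functions in terms of the information spectrum, for general channels with countable alphabets and for general correlated sources in which the encoded source has a finite alphabet. We prove each of their two theorems by one application of H\"older's inequality, without partitioning the input or output space. The weight in the inequality is the sum of the posterior distribution and a fixed distribution. The same proof covers a wider range of Gallager's parameter $\rho\in[0,1]$ and lowers the constant $3\ln2$ to $(1+\rho)\ln2$.
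\end{abstract}

\section{Introduction}

Gallager's 1965 paper \cite{Gallager65} reduces the direct part of the channel coding theorem to a lower bound on a single function $E_0$. Yang and Qiu \cite[Theorem 1]{YangQiu} supplied such a bound for the general channels of information-spectrum theory \cite{VerduHan,Han}, together with a counterpart for finite-alphabet sources with side information \cite[Theorem 2]{YangQiu}. Their proofs divide the inputs into typical and atypical ones, divide the outputs into good and bad ones, control the bad outputs by Markov's inequality, and then estimate and recombine three separate sums.

We will replace all these steps by one use of H\"older's inequality in the form
\begin{equation}\label{eq:Holder}
\Bigl(\sum_x u(x)^{\frac{1}{1+\rho}}\,v(x)^{\frac{\rho}{1+\rho}}\Bigr)^{1+\rho}
\le \Bigl(\sum_x v(x)\Bigr)^{\rho}\sum_x u(x),
\qquad u,v\ge0,\quad \rho\ge0.
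\end{equation}
Its use with a free weight $v$ is known. It gives one half of Arimoto's variational formula for $E_0$ \cite{Arimoto}, as explained by Kamatsuka \emph{et al.}\ \cite{Kamatsuka}. Related inequalities appear in \cite[Theorems 5.4 and 6.4]{Esposito} and, for sources, in \cite{Arikan}.

Our contribution is the observation that the weight
\[
v=\text{prior}+\text{posterior}
\]
gives the channel theorem at once. This weight has total mass $2$ for \emph{every} output, so there are no bad outputs to remove. For sources, the uniform distribution takes the place of the prior. Guarding one distribution by mixing in another is itself an old device, seen in the flag bit of the typical-set code \cite[Section 3.2]{CoverThomas} and in defensive importance sampling \cite{Hesterberg}. We have not seen it applied to these estimates. The two theorems and their corollaries are proved below from \eqref{eq:Holder} and the definitions alone. Section~\ref{sec:Discussion} compares the proof with another route, through the data processing inequality for R\'enyi divergence.

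\section{Definitions and Notations}

The alphabets $\mathcal{X}$ and $\mathcal{Y}$ are finite or countably infinite. As in \cite{Han,YangQiu}, a \emph{general source} $\bm{X}=\{X^n\}$, a \emph{general correlated source} $\bm{XY}=\{X^nY^n\}$ and a \emph{general channel} $\bm{W}=\{W^n\}$ are arbitrary sequences of, respectively, random variables on $\mathcal{X}^n$, random variables on $\mathcal{X}^n\times\mathcal{Y}^n$, and transition probabilities from $\mathcal{X}^n$ to $\mathcal{Y}^n$.

The letter $x$ ranges over $\mathcal{X}^n$, and $y$ over the points of $\mathcal{Y}^n$ with $P_{Y^n}(y)>0$. The other points of $\mathcal{Y}^n$ contribute zero to Gallager's functions. We put $0^0=1$ and $-\ln0=\infty$.

When $\bm{Y}$ is the output of $\bm{W}$ with input $\bm{X}$, write
\[
L(x,y)=\frac{W^n(y|x)}{P_{Y^n}(y)},\qquad
F_n(a)=\Pr\{L(X^n,Y^n)<e^{na}\}.
\]
For a correlated source, write
\[
G_n(b)=\Pr\{P_{X^n|Y^n}(X^n|Y^n)<e^{-nb}\}.
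\]
The \emph{spectral inf-mutual information rate} and the \emph{spectral conditional sup-entropy rate} are
\[
\Iinf=\sup\{a: F_n(a)\to0\},\qquad
\Hsup=\inf\{b: G_n(b)\to0\}.
\]

\section{Main Results}

Gallager's function for a channel is
\[
E_0^{(n)}(\rho,\bm{X})=-\frac1n\ln\sum_y\Bigl(\sum_x P_{X^n}(x)\,W^n(y|x)^{\frac{1}{1+\rho}}\Bigr)^{1+\rho}.
\]
The last assertion of the following theorem is Theorem 1 of \cite{YangQiu}, whose formulas presuppose that $\Iinf$ is finite. The first two assertions do not need this.

\begin{theorem}\label{th:Channel}
Let $\bm{Y}$ be the output of a general channel $\bm{W}$ with input $\bm{X}$. For all $n\ge1$, $a\in\mathbb{R}$ and $0\le\rho\le1$,
\begin{equation}\label{eq:ChannelBound}
e^{-nE_0^{(n)}(\rho,\bm{X})}\le 2^{\rho}\bigl(F_n(a)+e^{-n\rho a}\bigr).
\end{equation}
Hence
\begin{equation}\label{eq:ChannelLinear}
E_0^{(n)}(\rho,\bm{X})\ge\rho a-\frac{(1+\rho)\ln2}{n}
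\qquad\text{whenever}\quad n\rho a\le-\ln F_n(a).
\end{equation}
In particular, if $0<\delta<\Iinf<\infty$ and
\[
\epsilon_n(\delta)=F_n(\Iinf-\delta),\qquad
\rho_n=\min\Bigl\{\frac{-\frac12\ln\epsilon_n(\delta)}{n(\Iinf-\delta)},\,1\Bigr\},
\]
then for every $n\ge1$,
\begin{equation}\label{eq:ChannelYQ}
E_0^{(n)}(\rho_n,\bm{X})\ge\rho_n(\Iinf-\delta)-\frac{3\ln2}{n}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix $y$ and apply \eqref{eq:Holder} with
\[
v(x)=P_{X^n}(x)\bigl(1+L(x,y)\bigr),\qquad
u(x)=\frac{P_{X^n}(x)W^n(y|x)}{(1+L(x,y))^{\rho}}.
\]
Since $v(x)=P_{X^n}(x)+P_{X^n|Y^n}(x|y)$ sums to $2$, we get
\[
\Bigl(\sum_x P_{X^n}(x)\,W^n(y|x)^{\frac{1}{1+\rho}}\Bigr)^{1+\rho}
\le 2^{\rho}\sum_x\frac{P_{X^n}(x)W^n(y|x)}{(1+L(x,y))^{\rho}}.
\]
Summing over $y$ gives
\begin{equation}\label{eq:Key}
e^{-nE_0^{(n)}(\rho,\bm{X})}\le 2^{\rho}\,\E\bigl[(1+L(X^n,Y^n))^{-\rho}\bigr].
\end{equation}
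The variable in brackets never exceeds $1$, and it is at most $e^{-n\rho a}$ outside an event of probability $F_n(a)$. This proves \eqref{eq:ChannelBound}.

The condition in \eqref{eq:ChannelLinear} says that $F_n(a)\le e^{-n\rho a}$, so \eqref{eq:ChannelLinear} follows on taking logarithms. For $a=\Iinf-\delta$, the number $\rho_n$ meets this condition by its definition, which gives \eqref{eq:ChannelYQ}.
\end{IEEEproof}

The consequence for the random coding exponent \cite[Corollary 1]{YangQiu} can be read directly from \eqref{eq:ChannelBound}.

\begin{corollary}\label{co:Channel}
For a general channel $\bm{W}$ and a rate $R<C(\bm{W})=\sup_{\bm{X}}\Iinf$, the exponent
\[
E^{(n)}(R)=\sup_{X^n}\sup_{0\le\rho\le1}\bigl\{E_0^{(n)}(\rho,\bm{X})-\rho R\bigr\}
\]
satisfies $nE^{(n)}(R)\to\infty$.
\end{corollary}

\begin{IEEEproof}
Choose $\bm{X}$ and $a>R$ with $F_n(a)\to0$. Fix $t>0$ and use \eqref{eq:ChannelBound} with $\rho=t/n$ for $n\ge t$:
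\[
e^{-nE^{(n)}(R)}\le 2e^{tR}F_n(a)+2e^{-t(a-R)}.
\]
Let $n\to\infty$ and then $t\to\infty$.
\end{IEEEproof}

\begin{remark}
For each input and each $\rho\in[0,1]$, Gallager's bound \cite{Gallager65} provides a code with $M$ words whose average error probability under maximum likelihood decoding is at most $(M-1)^{\rho}e^{-nE_0^{(n)}(\rho,\bm{X})}$. With $M=\lceil e^{nR}\rceil$, Corollary~\ref{co:Channel} therefore yields the direct part of the Verd\'u--Han capacity formula \cite{VerduHan} for countable alphabets, as noted in \cite{YangQiu}.
\end{remark}

We turn to sources. The functions that govern the Slepian--Wolf error bounds discussed in \cite{YangQiu} are
\[
J_0^{(n)}(\rho)=\frac1n\ln\sum_y\Bigl(\sum_x P_{X^nY^n}(x,y)^{\frac{1}{1+\rho}}\Bigr)^{1+\rho},
\qquad
J^{(n)}(R)=\sup_{0\le\rho\le1}\bigl\{\rho R-J_0^{(n)}(\rho)\bigr\}.
\]
The last assertion of the next theorem is Theorem 2 of \cite{YangQiu}. (The left side of \eqref{eq:SourceYQ} is misprinted there as $J_0^{(n)}(\rho)$; the proof there concerns $J_0^{(n)}(\rho_n)$.)

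\begin{theorem}\label{th:Source}
Let $\bm{XY}$ be a general correlated source with $\mathcal{X}$ finite. For all $n\ge1$, $b\in\mathbb{R}$ and $0\le\rho\le1$,
\begin{equation}\label{eq:SourceBound}
e^{nJ_0^{(n)}(\rho)}\le 2^{\rho}\bigl(|\mathcal{X}|^{n\rho}G_n(b)+e^{n\rho b}\bigr).
\end{equation}
Hence
\begin{equation}\label{eq:SourceLinear}
J_0^{(n)}(\rho)\le\rho b+\frac{(1+\rho)\ln2}{n}
\qquad\text{whenever}\quad n\rho(\ln|\mathcal{X}|-b)\le-\ln G_n(b).
\end{equation}
In particular, let $\delta>0$ and $\epsilon_n(\delta)=G_n(\Hsup+\delta)$. Put
\[
\rho_n=\min\Bigl\{\frac{-\frac12\ln\epsilon_n(\delta)}{n(\ln|\mathcal{X}|-\Hsup-\delta)},\,1\Bigr\}
\]
if the denominator is positive, and $\rho_n=1$ otherwise. Then for every $n\ge1$,
\begin{equation}\label{eq:SourceYQ}
J_0^{(n)}(\rho_n)\le\rho_n(\Hsup+\delta)+\frac{3\ln2}{n}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix $y$ and apply \eqref{eq:Holder} with
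\[
v(x)=|\mathcal{X}|^{-n}+P_{X^n|Y^n}(x|y),\qquad
u(x)=P_{X^nY^n}(x,y)\,v(x)^{-\rho}.
\]
Again $v$ sums to $2$, and summing over $y$ gives
\[
e^{nJ_0^{(n)}(\rho)}\le 2^{\rho}\,\E\Bigl[\bigl(|\mathcal{X}|^{-n}+P_{X^n|Y^n}(X^n|Y^n)\bigr)^{-\rho}\Bigr].
\]
The variable in brackets never exceeds $|\mathcal{X}|^{n\rho}$, and it is at most $e^{n\rho b}$ outside an event of probability $G_n(b)$. This proves \eqref{eq:SourceBound}.

The condition in \eqref{eq:SourceLinear} says that $|\mathcal{X}|^{n\rho}G_n(b)\le e^{n\rho b}$, so \eqref{eq:SourceLinear} follows on taking logarithms. For $b=\Hsup+\delta$, the number $\rho_n$ meets this condition: by its definition if $b<\ln|\mathcal{X}|$, and otherwise because $n\rho_n(\ln|\mathcal{X}|-b)\le0$. This gives \eqref{eq:SourceYQ}.
\end{IEEEproof}

We also recover \cite[Corollary 2]{YangQiu}.

\begin{corollary}\label{co:Source}
For a general correlated source with $\mathcal{X}$ finite and a rate $R>\Hsup$, we have $nJ^{(n)}(R)\to\infty$.
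\end{corollary}

\begin{IEEEproof}
Choose $b<R$ with $G_n(b)\to0$. Fix $t>0$ and use \eqref{eq:SourceBound} with $\rho=t/n$ for $n\ge t$:
\[
e^{-nJ^{(n)}(R)}\le 2e^{-tR}|\mathcal{X}|^{t}G_n(b)+2e^{-t(R-b)}.
\]
Let $n\to\infty$ and then $t\to\infty$.
\end{IEEEproof}

\section{Conclusions and Discussions}\label{sec:Discussion}

The proofs are short because the threshold enters only after Gallager's nonlinear expression has been bounded by an ordinary expectation, as in \eqref{eq:Key}. In \cite{YangQiu} it enters inside the power $1+\rho$, and the conditional probability of the atypical set is then controlled output by output. That step is the origin of the factor $\frac12$ in $\rho_n$, which \eqref{eq:ChannelLinear} and \eqref{eq:SourceLinear} show to be unnecessary.

The bound \eqref{eq:ChannelBound} can also be assembled from the tools behind the Fano-type inequalities of Polyanskiy and Verd\'u \cite{PolyanskiyVerdu} and of Sason and Verd\'u \cite{SasonVerdu}; the list-decoding inequality \cite[Theorem 8]{SasonVerdu} is a close relative of \eqref{eq:SourceBound}. On that route, Sibson's identity \cite{Sibson} expresses $nE_0^{(n)}/\rho$ as a R\'enyi divergence from a product distribution with a tilted output marginal. Data processing reduces this divergence to the event $\{L\ge e^{na}\}$, Markov's inequality bounds the probability of that event under the product distribution, and convexity of $z\mapsto z^{1+\rho}$ separates the two resulting terms. So the improved constants are within reach of known methods. The gain here is that one choice of weight replaces these four steps.

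Finally, for each $0<\rho\le1$ the constant $(1+\rho)\ln2$ in \eqref{eq:ChannelLinear} and \eqref{eq:SourceLinear} cannot be lowered. Take binary alphabets, $M=2^n$ and $\eta=M^{-\rho}$. Let $X^n$ be uniform. Let $Y^n$ equal $X^n$ with probability $1-\eta$, and otherwise be uniform on the other $M-1$ words. For $e^{na}=M(1-\eta)$ we have $F_n(a)\le\eta\le e^{-n\rho a}$, so the condition in \eqref{eq:ChannelLinear} holds, while
\[
e^{n(\rho a-E_0^{(n)}(\rho,\bm{X}))}
=(1-\eta)^{\rho}\Bigl[(1-\eta)^{\frac{1}{1+\rho}}+(1-M^{-1})^{\frac{\rho}{1+\rho}}\Bigr]^{1+\rho}
\longrightarrow 2^{1+\rho}\qquad(n\to\infty).
\]
With $b=\ln2-a$, the same pair has $G_n(b)=F_n(a)$ and $J_0^{(n)}(\rho)-\rho b=\rho a-E_0^{(n)}(\rho,\bm{X})$, which settles \eqref{eq:SourceLinear} as well. This example uses the full range of thresholds and of $\rho$ allowed in those two inequalities. We do not claim that the constant is optimal for the particular parameters of \eqref{eq:ChannelYQ} and \eqref{eq:SourceYQ}.

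\end{document}
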